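# Exact second order cone conditions and duality for robust quasiconvex polynomial multiobjective problems with ellipsoidal uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider multiobjective problems whose objective and constraint functions are affine in uncertain parameters ranging over ellipsoids, and are quasiconvex polynomials of the decision variable in every scenario. At a robust feasible point we construct one system of linear equations and second order cone constraints. The point is a robust weak Pareto solution exactly when this system has a solution with a nonzero vector of objective weights. It is a robust Pareto solution exactly when all the weights can be taken positive. No constraint qualification is needed, and the size of the system is polynomially bounded independently of the degree of the data. This removes from a theorem of Tinh and Chuong the Slater condition, the first-order SDSOS-convexity assumption, and the gap between necessity and sufficiency for Pareto solutions. The system is arranged in layers, and we determine how many it needs in the worst case when there are at least two constraints. We also obtain weak and strong duality of Mond–Weir type, and converse duality for nonempty compact feasible sets.

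**Keywords** Multiobjective optimization · Robust optimization · Second order cone programming · Quasiconvex polynomial · Facial reduction

**Mathematics Subject Classification** 90C29 · 90C46 · 90C26 · 90C22

## 1 Introduction

Robust optimization protects a decision against every realization of the data in a prescribed set [7], and its worst-case principle carries over to problems with several objectives [12]. For polynomial data, one would like to certify worst-case efficiency by a conic system.

Chuong [10] obtained linear matrix inequality certificates for SOS-convex polynomials. Second order cone (SOC) certificates are available for the smaller class of first-order scaled diagonally dominant sum-of-squares convex (1st-SDSOS-convex) polynomials [11, 19]. For this class and ellipsoidal uncertainty, Tinh and Chuong [18, Theorem 1] gave SOC conditions that are sufficient for robust weak Pareto optimality, and necessary under the Slater condition. With positive weights, their conditions are sufficient for robust Pareto optimality. They point out that necessity can fail without the Slater condition or without 1st-SDSOS-convexity. Recently, Jiang, Hong and Yang [14] treated two-stage convex polynomial problems with spectrahedral uncertainty. Their necessary conditions concern properly efficient solutions and again use the Slater condition.

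We study the uncertain problem

$$\min_{x\in\mathbb R^n}\{(f_1(x,u_1),\dots,f_m(x,u_m))\mid g_l(x,\omega_l)\le0,\ l=1,\dots,q\},\tag{U}$$

where each parameter ranges over its own ellipsoid and enters affinely. After affine changes of the parameters and the addition of dummy ones, every ellipsoid becomes the closed unit ball $\mathbb B\subset\mathbb R^r$, $r\ge1$. Thus

$$f_\zeta(x,u)=p_\zeta^0(x)+\sum_{j=1}^ru^jp_\zeta^j(x),\qquad g_l(x,\omega)=h_l^0(x)+\sum_{j=1}^r\omega^jh_l^j(x),$$

with polynomials $p_\zeta^j,h_l^j$ of degree at most $\eta$. Our standing assumption is that *$f_\zeta(\cdot,u)$ and $g_l(\cdot,\omega)$ are quasiconvex on $\mathbb R^n$ for all $u,\omega\in\mathbb B$*, that is, their sublevel sets are convex. This admits all convex polynomial data, and also families such as $x^4+ux^3$.

Put $F=(F_1,\dots,F_m)$ with $F_\zeta(x):=\max_{u\in\mathbb B}f_\zeta(x,u)$. The robust counterpart of (U) is

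$$\min\{F(x)\mid x\in C\},\qquad C:=\{x\mid g_l(x,\omega)\le0\ \ \forall\omega\in\mathbb B,\ l=1,\dots,q\}.\tag{R}$$

The *Slater condition* asks for a point at which all the inequalities defining $C$ are strict. Vector inequalities are read componentwise.

**Definition 1** A point $\bar x\in C$ is a *robust weak Pareto solution* of (U) if no $x\in C$ has $F(x)<F(\bar x)$. It is a *robust Pareto solution* if no $x\in C$ has $F(x)\le F(\bar x)$ and $F(x)\ne F(\bar x)$.

We have three aims. The first, addressed in Sect. 2, is to describe exactly the feasible directions of one robust quasiconvex polynomial inequality. Gradients do not suffice, since they may vanish at points that are not minimizers. We show that only three configurations occur, and that each is described by matrices computable by linear algebra.

The second aim is the main result, Theorem 2 in Sect. 3. It characterizes robust weak Pareto and robust Pareto solutions by one SOC system of polynomial size, under the standing assumption alone. Besides one equation of Karush–Kuhn–Tucker (KKT) type, the system uses $\min\{n,2q\}$ auxiliary layers for weak Pareto solutions and $\min\{n,2(m+q-1)\}$ for Pareto solutions. For $q\ge2$, neither number can be lowered for this system.

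The third aim, addressed in Sect. 4, is to derive duality relations without a constraint qualification.

Our approach builds on earlier ideas. For convex programs, qualification-free characterizations go back to the feasible direction theory of [5, 6] and to facial reduction [9]. Ramana [17] and Pataki [16] encoded facial reduction for conic *linear* programs in one conic system. Hu [13] recently did this for linear SOC programs using Lorentz cones only, which essentially covers (R) when the data are affine in $x$. From [13, 16, 17] we take the layered form of our system, the generation of tangent spaces by fixed linear maps, and the backward rescaling in Lemma 5. For quasiconvex programs, the classical KKT theory needs regularity assumptions such as nonvanishing gradients [2], and replacing gradients by normals to sublevel sets is a known device [3]. To our knowledge, the description in Theorem 1 and the resulting SOC characterization are new. They use no conic representation of $C$.

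## 2 Feasible directions under ellipsoidal uncertainty

Quasiconvexity is preserved by restrictions to subspaces, nonnegative scalings and pointwise limits, though not by sums. For a polynomial $f$ on a subspace $Y\subset\mathbb R^n$, let

$$L(f):=\{d\in Y\mid \partial_df=0\text{ on }Y\},$$

where $\partial_d$ is the directional derivative. The *initial form* of a nonzero polynomial, or polynomial map, is its nonzero homogeneous part of least degree.

The first lemma rests on known properties of quasiconvex polynomials. See [4] for (ii) and [1] for forms of odd degree.

**Lemma 1** *Let $f$ be a quasiconvex polynomial on $Y$ with $f(0)\le0$.*

(i) *If $f(x)\le0$ (resp. $f(x)<0$), then $f(sx)\le0$ (resp. $f(sx)<0$) for all $s\in(0,1]$.*

(ii) *If $f$ vanishes on $\mathbb Rd$, then $d\in L(f)$.*

(iii) *Let $f(0)=0$. If $f$ has an initial form of odd degree $\kappa$, this form equals $c(a^Td)^\kappa$ for some $c>0$ and $a\in Y\setminus\{0\}$. Put $a(f):=a$ in this case, and $a(f):=0$ otherwise. Then $a(f)\perp L(f)$, and for $d\in Y$,*

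$$\begin{aligned}f(sd)<0\text{ for some }s>0&\iff a(f)^Td<0,\\ f(sd)\le0\text{ for some }s>0&\iff a(f)^Td<0\ \text{ or }\ d\in L(f).\end{aligned}$$

*Proof* (i) The weak inequality follows from quasiconvexity. Suppose that $f(x)<0$ and $f(s_0x)=0$ with $0<s_0<1$. The polynomial $s\mapsto f(sx)$ is nonzero, so it is negative at some $s_1\in(0,s_0)$. This contradicts quasiconvexity on $[s_1,1]$.

(ii) Let $x\in Y$. The closed convex set $\{f\le\max\{f(x),0\}\}$ contains $x$ and $\mathbb Rd$, and hence $x+\mathbb Rd$. So $s\mapsto f(x+sd)$ is bounded above. If it were nonconstant, it would tend to $-\infty$ in both directions, which quasiconvexity forbids.

(iii) We may assume $f\ne0$. The initial form $P(d)=\lim_{s\downarrow0}s^{-\kappa}f(sd)$ is quasiconvex. By (i), $P\le0$ on the open set $O:=\{f<0\}$.

If $\kappa$ is even, then $P(d)=\max\{P(d),P(-d)\}\ge P(0)=0$. Thus $P$ vanishes on $O$, so $O$ is empty.

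If $\kappa$ is odd, the closed convex cone $\{P\le0\}\ne Y$ lies in a half-space $\{a^Td\le0\}$. Being odd, $P$ then has the sign of $a^Td$, and it vanishes on $a^\perp$. Applying (ii) to $P$ gives $P=c(a^Td)^\kappa$. The open set $O$ lies in $\{a^Td<0\}$. Conversely, $a^Td<0$ implies $f(sd)<0$ for small $s>0$.

This proves the first equivalence, and applying it to $\pm d\in L(f)$ gives $a(f)\perp L(f)$. If $f(s_0d)\le0$ with $s_0>0$ and $a(f)^Td\ge0$, then $f(sd)=0$ on $[0,s_0]$, so $d\in L(f)$ by (ii). The second equivalence follows. □

The vector $a(f)$ is determined up to a positive factor. It can be taken to be $\nabla f(0)$ whenever this gradient is nonzero.

Write $\mu=(\mu^0,\tilde\mu)\in\mathbb R\times\mathbb R^r$, put $\hat\mu:=(\mu^0,-\tilde\mu)$, and let $e_0,\dots,e_r$ be the standard basis. The Lorentz cone $\mathcal L:=\{\mu\mid\|\tilde\mu\|\le\mu^0\}$ is self-dual. Its Jordan product is

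$$\mu\circ z:=(\mu^Tz,\ \mu^0\tilde z+z^0\tilde\mu)=\operatorname{Arw}(\mu)z,$$

where the matrix $\operatorname{Arw}(\mu)$ is symmetric. A vector $\mu\in\mathcal L$ has *rank* 0, 1 or 2 according as it is zero, a nonzero boundary point or an interior point. Correspondingly, we put $E(\mu):=\{0\}$, $\mathbb R\mu$ or $\mathbb R^{1+r}$. The following facts are standard.

**Lemma 2** *Let $\mu,v\in\mathcal L$.*

(a) *If $\mu^Tv=0$, then $\mu\circ v=0$.*

(b) *The kernel of $\operatorname{Arw}(\mu)$ is $\mathbb R\hat\mu$ if $\mu$ has rank 1, and $\{0\}$ if $\mu$ has rank 2.*

(c) *For each $z\in\mathbb R^{1+r}$, we have $e_0+\mu\circ z+c\mu\in\mathcal L$ for all large $c$.*

(d) *$E(\mu)+E(v)\subset E(\mu+v)$. If $\nu\in E(\mu)$, then $c\mu\pm\nu\in\mathcal L$ for all large $c$.*

*Proof* Part (a) follows from $\|\mu^0\tilde v+v^0\tilde\mu\|^2\le2\mu^0v^0\mu^Tv$. If $\mu\ne0$ and $\mu\circ z=0$, then $z=z^0\hat\mu/\mu^0$ and $z^0\mu^T\hat\mu=0$, which gives (b). Part (c) is clear for ranks 0 and 2. For rank 1, put $w:=e_0+\mu\circ z$ and $Q(w):=w^T\hat w$. Then $Q(w+c\mu)=Q(w)+2c\mu^0$ and $w^0+c\mu^0$ are positive for large $c$. Part (d) holds because $E(\mu)$ is the span of the smallest face of $\mathcal L$ containing $\mu$. □

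For a polynomial map $\varphi=(\varphi^0,\dots,\varphi^r):\mathbb R^n\to\mathbb R^{1+r}$, let $\nabla\varphi(x)$ be the matrix with columns $\nabla\varphi^j(x)$, and put

$$\varphi[\mu]:=\mu^T\varphi,\qquad\Psi(x):=\max_{u\in\mathbb B}\varphi[(1,u)](x).$$

Then $\Psi(x)\le0$ means $-\varphi(x)\in\mathcal L$.

**Definition 2** We call $\varphi$ an *active block* if $\Psi(0)=0$ and $\varphi[\mu]$ is quasiconvex for every $\mu\in\mathcal L$. Its cones of *feasible* and *strictly feasible directions* are

$$D:=\{d\mid\Psi(sd)\le0\text{ for some }s>0\},\qquad D^\circ:=\{d\mid\Psi(sd)<0\text{ for some }s>0\}.$$

By Lemma 1(i), "for some $s>0$" can be replaced here by "for all small $s>0$".

For an active block, put $A:=\{\mu\in\mathcal L\setminus\{0\}\mid\varphi[\mu](0)=0\}$. This set is $\mathcal L\setminus\{0\}$ if $\varphi(0)=0$, and a single boundary ray otherwise. For $\mu\in A$, define $a_\mu:=a(\varphi[\mu])$ and the subspace

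$$Z(\mu):=\{d\in L(\varphi[\mu])\mid\partial_d(\mu\circ\varphi)=0\text{ on }L(\varphi[\mu])\}.$$

**Lemma 3** *Let $\varphi$ be an active block and let $\mu\in A$.*

(i) *$D^\circ=\{d\mid a_\nu^Td<0\text{ for all }\nu\in A\}$.*

(ii) *For every $z$, the polynomial $\varphi^0+z^T(\mu\circ\varphi)$ is quasiconvex on $L(\varphi[\mu])$.*

(iii) *The map $\mu\circ\varphi$ vanishes on $Z(\mu)$. If $d\in D$ and $a_\mu^Td\ge0$, then $d\in Z(\mu)$.*

*Proof* (i) The inclusion $\subset$ follows from Lemma 1(iii). Let $d$ belong to the right-hand side. For each $u\in\mathbb B$ there is $s_u>0$ with $\varphi[(1,u)](s_ud)<0$. This follows from Lemma 1(iii) if $(1,u)\in A$, and from continuity otherwise. The inequality persists on a neighbourhood of $u$ in $\mathbb B$, and by Lemma 1(i) it holds there for all $s\in(0,s_u]$. Compactness of $\mathbb B$ gives $d\in D^\circ$.

(ii) On $Y:=L(\varphi[\mu])$ we have $\varphi[\mu]=0$. So the polynomial agrees on $Y$ with $\varphi[e_0+\mu\circ z+c\mu]$, and Lemma 2(c) applies.

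(iii) Lemma 2(a) gives $\mu\circ\varphi(0)=0$, which implies the first claim. Let $d\in D$ and $a_\mu^Td\ge0$. Then $d\in Y$ by Lemma 1(iii). By Lemma 2(a), $\mu\circ\varphi(sd)=0$ for small $s>0$, and hence for all $s$. Replace $z$ by $\tau z$ in (ii), divide by $\tau$ and let $\tau\to\infty$. This shows that every $z^T(\mu\circ\varphi)$ is quasiconvex on $Y$. Lemma 1(ii), applied on $Y$, now gives $d\in Z(\mu)$. □

**Theorem 1** (Feasible directions) *An active block satisfies at least one of the following:*

(I) *$\varphi(0)=0$, and $\nabla\varphi(0)\mu\ne0$ for all $\mu\in A$;*

(II) *all $a_\mu$, $\mu\in A$, are positive multiples of one vector $\ell\ne0$;*

(III) *$a_\mu=0$ for some $\mu\in A$.*

*Using the first case that applies, define an $n\times(1+r)$ matrix $G$ and a linear space $\mathcal H$ of such matrices as follows. In case* (I), *put $G:=\nabla\varphi(0)$ and $\mathcal H:=\operatorname{span}\{\nabla\varphi(x)\mid x\in\mathbb R^n\}$. In the other cases, put*

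$$G:=\ell v^T,\qquad\mathcal H:=\{ze_0^T+wv^T\mid z\in Z^\perp,\ w\in W^\perp\},$$

*with the following data.*

- *In case* (II), *$v:=e_0$, $Z:=\mathbb R^n$ and $W:=Z(\mu)$. Here $\mu:=e_0$ if $\varphi(0)=0$, and $\mu$ is any element of $A$ otherwise.*
- *In case* (III), *$v:=e_0+e_1$ and $Z:=Z(\mu)$, where $a_\mu=0$. If $\varphi(0)\ne0$, then $\ell:=0$ and $W:=Z$. Otherwise, $\ell:=a(\varphi^0|_Z)$ and $W:=L(\varphi^0|_Z)$.*

*Then*

$$D^\circ=\{d\mid-G^Td\in\operatorname{int}\mathcal L\},\tag{1}$$

$$D=\{d\mid-G^Td\in\mathcal L,\text{ and }d\perp\mathcal H\nu\text{ for every }\nu\in\mathcal L\text{ with }d^TG\nu=0\}.\tag{2}$$

*The matrix $G$ and a basis of $\mathcal H$ can be computed with a number of arithmetic operations and comparisons that is polynomial in $n$, $r$ and $\binom{n+\eta}{n}$, where $\eta\ge\deg\varphi$.*

*Proof* **Step 1.** We show that the cases are exhaustive. If $\varphi(0)\ne0$, then $A$ is a ray, so (II) or (III) holds. If $\varphi=0$, then (III) holds. Otherwise, let $P$ be the initial form of $\varphi$, of degree $\kappa\ge1$, and put

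$$N:=\{\mu\in A\mid P[\mu]=0\}.$$

Since $\mathcal L$ spans $\mathbb R^{1+r}$, we have $N\ne A$. For $\nu\in A\setminus N$, the initial form of $\varphi[\nu]$ is $P[\nu]$. So (III) holds if $\kappa$ is even. Let $\kappa$ be odd.

Suppose first that $N=\emptyset$. If $\kappa=1$, this is (I). Let $\kappa\ge3$ and $\mu,\nu\in A$. By Lemma 1(iii), each of $P[\mu]$, $P[\nu]$ and $P[\mu]+P[\nu]$ is the $\kappa$th power of a linear form. Since $x_1^\kappa+x_2^\kappa$ is not such a power, $a_\mu$ and $a_\nu$ are linearly dependent. They cannot point in opposite directions, since a positive combination of $\mu$ and $\nu$ would then lie in $N$. Thus (II) holds.

Suppose next that $\mu\in N$. If $a_\mu=0$, we have (III). Otherwise put $\ell:=a_\mu$, and take $\nu\in A\setminus N$ and $d$ with $\ell^Td<0$. For some $s>0$ we have $\varphi[\mu](sd)<0$, and therefore $\varphi[\mu+\varepsilon\nu](sd)<0$ for small $\varepsilon>0$. The initial form of $\varphi[\mu+\varepsilon\nu]$ is $\varepsilon P[\nu]$, so Lemma 1(iii) yields $a_\nu^Td<0$. As $d$ was arbitrary, $a_\nu$ is a positive multiple of $\ell$.

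For such $d$, the number $\nu^TP(d)$ is negative for $\nu\in A\setminus N$ and zero for $\nu\in N$. Hence $-P(d)$ is a nonzero element of $\mathcal L$ orthogonal to $N$. By Lemma 2(a) and (b), $N$ is just the ray through $\mu$. Thus (II) holds.

**Step 2.** Consider case (I). We may take $a_\nu=G\nu$, so (1) is Lemma 3(i). The relation $d\perp\mathcal H\nu$ means $d\in L(\varphi[\nu])$. Hence Lemma 1(iii) gives the inclusion $\subset$ in (2).

Conversely, let $d$ belong to the right-hand side of (2). If $-G^Td$ has rank 2, then $d\in D^\circ$. If $G^Td=0$, then every $\varphi[\nu]$ with $\nu\in\mathcal L$ vanishes on $\mathbb Rd$, so $d\in D$.

In the remaining case, $-G^Td=\hat\mu$ for some $\mu$ of rank 1. Then $d^TG\mu=0$, so $d\in L(\varphi[\mu])$. Fix $z$ and put

$$\psi(s):=\varphi^0(sd),\qquad\theta(s):=z^T(\mu\circ\varphi(sd)).$$

We have $\psi(0)=\theta(0)=0$, $\psi'(0)=-\mu^0<0$ and $\theta'(0)=-z^T(\mu\circ\hat\mu)=0$. By Lemma 3(ii), $\psi+\tau\theta$ is quasiconvex for every real $\tau$.

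If $\theta\ne0$, choose $s_1<0$ with $\theta'(s_1)\ne0$, and then $\tau$ with $(\psi+\tau\theta)'(s_1)>0$. Since $(\psi+\tau\theta)'(0)<0$, the maximum of $\psi+\tau\theta$ on $[s_1,0]$ exceeds both endpoint values. This contradicts quasiconvexity. Hence $\mu\circ\varphi(sd)=0$ for all $s$, and Lemma 2(b) gives $\varphi(sd)=\psi(s)\hat\mu/\mu^0$. This vector lies in $-\mathcal L$ for small $s>0$, so $d\in D$.

**Step 3.** In cases (II) and (III), we have $W\subset Z\cap\ell^\perp$ by Lemma 1(iii). We claim that

$$D=W\cup\{d\in Z\mid\ell^Td<0\}.\tag{3}$$

In case (II), Lemma 3 gives $D^\circ=\{d\mid\ell^Td<0\}$ and $D\setminus D^\circ\subset W$. Let $d\in W$. If $\varphi(0)=0$, then $\varphi(sd)=e_0\circ\varphi(sd)=0$. Otherwise $\varphi(sd)\in\mathbb R\hat\mu$, and $\varphi(0)$ is a negative multiple of $\hat\mu$. Either way, $d\in D$.

In case (III), Lemma 3 gives $D^\circ=\emptyset$ and $D\subset Z$. On $Z$ we have $\varphi=\varphi^0\hat\mu/\mu^0$, with both sides zero if $\mu$ has rank 2. So on $Z$ the inequality $\Psi\le0$ is equivalent to $\varphi^0\le0$. If $\varphi(0)\ne0$, then $\varphi^0(0)<0$ and $D=Z$. Otherwise (3) is Lemma 1(iii) for $\varphi^0|_Z$.

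Now $G^Td=(\ell^Td)v$, where $v$ has rank 2 in case (II) and rank 1 in case (III). This proves (1). The first condition in (2) reads $\ell^Td\le0$. If $\ell^Td=0$, the second condition involves all $\nu\in\mathcal L$ and says $d\in W$. If $\ell^Td<0$, it involves only $\nu\perp v$. It is then vacuous in case (II) and says $d\in Z$ in case (III). Thus (2) coincides with (3).

**Step 4.** The construction is effective. If $P=c(a^Td)^\kappa$ with $\kappa$ odd, then $\nabla P$ is a positive multiple of $a$ at any basis vector where $P\ne0$. In Step 1, one of $e_0,e_0+e_1,\dots,e_0+e_r$ lies outside $N$. To examine $N$, diagonalize the quadratic form $\mu^T\hat\mu$ on the subspace $\{\mu\mid P[\mu]=0\}$ by symmetric elimination. Either the form is negative definite and $N=\emptyset$, or one of the resulting basis vectors lies in $\pm N$.

The subspaces $L(\cdot)$ and $Z(\mu)$ are obtained by linear substitution and by solving linear equations in the coefficients. In case (I), $\mathcal H$ is spanned by the coefficient matrices of $\nabla\varphi$. Only a bounded number of these computations is needed, and each has polynomial cost. □

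## 3 Second order cone optimality conditions and solution relationships

For $(y,t)\in\mathbb R^n\times\mathbb R^m$, define

$$\begin{aligned}\varphi_\zeta(d)&:=\big(p_\zeta^0(y+d)-t_\zeta,\ p_\zeta^1(y+d),\dots,p_\zeta^r(y+d)\big),&&\zeta=1,\dots,m,\\ \varphi_{m+l}(d)&:=\big(h_l^0(y+d),\dots,h_l^r(y+d)\big),&&l=1,\dots,q.\end{aligned}$$

Let $B$ be the set of indices $b$ with $\Psi_b(0)=0$. Each $\varphi_b$ with $b\in B$ is an active block. Let $D_b,D_b^\circ,G_b,\mathcal H_b$ be as in Theorem 1, and put

$$\mathcal R_b:=\mathcal H_b+\operatorname{span}\{G_b\operatorname{Arw}(e_j)\mid j=0,\dots,r\}.$$

Formula (2) remains true with $\mathcal R_b$ in place of $\mathcal H_b$. Indeed, if $\nu,-G_b^Td\in\mathcal L$ are orthogonal, then $d^TG_b(z\circ\nu)=z^T(\nu\circ G_b^Td)=0$ by Lemma 2(a). We use (2) in this form from now on.

Choose at most $n(r+1)$ matrices $R_{bj}$ spanning $\mathcal R_b$. For $k\ge0$, the *SOC system of depth $k$ at $(y,t)$* is

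$$\begin{aligned}&\sum_{b\in B}G_b\mu_{b,0}=0,\\&\sum_{b\in B}G_b\mu_{b,i}=\sum_{b\in B}\sum_jR_{bj}\nu_{b,i-1,j},&&i=1,\dots,k,\\&\mu_{b,i}\in\mathcal L,&&i=0,\dots,k,\\&\mu_{b,i}\pm\nu_{b,i,j}\in\mathcal L,&&i=0,\dots,k-1.\end{aligned}\tag{$S_k$}$$

The unknowns are $\mu_{b,i},\nu_{b,i,j}\in\mathbb R^{1+r}$, and the cone constraints are imposed for all $b$ and $j$. We call the equation with index $i$ *layer $i$*. The *weight vector* $\alpha\in\mathbb R^m_+$ of a solution is given by $\alpha_\zeta:=\mu^0_{\zeta,k}$ for $\zeta\in B$, and $\alpha_\zeta:=0$ otherwise.

The system has $n(k+1)$ scalar equations and at most $(k+1)(m+q)(2n(r+1)+1)$ cone constraints of dimension $r+1$, whatever the degree $\eta$. Given $(y,t)$, Theorem 1 constructs it with a number of operations polynomial in $m,q,n,r$ and $\binom{n+\eta}{n}$. Evaluating $t=F(y)$ takes one square root per objective.

**Lemma 4** *Consider a solution of $(S_k)$, and let $d\in\bigcap_{b\in B}D_b$. Then $\mu_{b,k}=0$ for every $b$ with $d\in D_b^\circ$.*

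*Proof* Suppose that $d$ is orthogonal to the right-hand side of layer $i$, as it is for $i=0$. The numbers $d^TG_b\mu_{b,i}$ are nonpositive by (2) and sum to zero, so they all vanish.

If $i<k$, the two numbers $d^TG_b(\mu_{b,i}\pm\nu_{b,i,j})$ vanish for the same reason. By (2), $d\perp R_{bj}(\mu_{b,i}\pm\nu_{b,i,j})$, and hence $d\perp R_{bj}\nu_{b,i,j}$. So $d$ is orthogonal to the right-hand side of layer $i+1$.

By induction, $d^TG_b\mu_{b,k}=0$ for all $b$. The claim now follows from (1). □

**Lemma 5** *Let $B$ be the disjoint union of $I\ne\emptyset$ and $J$, and suppose that*

$$\bigcap_{b\in I}D_b^\circ\cap\bigcap_{b\in J}D_b=\emptyset.\tag{4}$$

*If $k\ge\min\{n,2|J|\}$, or if $\bigcap_{b\in J}D_b^\circ\ne\emptyset$, then $(S_k)$ has a solution with $\mu_{b,k}\ne0$ for some $b\in I$.*

*Proof* **Step 1.** Put $V_0:=\mathbb R^n$. Given a subspace $V_i$, consider the convex cone

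$$M_i:=\Big\{(\mu_b)\in\mathcal L^J\ \Big|\ \sum_{b\in J}G_b\mu_b\in V_i^\perp\Big\}.$$

Choose $(\bar\mu_{b,i})\in M_i$ with the largest sum of ranks. Since $M_i$ is closed under addition, Lemma 2(d) gives

$$E(\mu_b)\subset E(\bar\mu_{b,i})\quad\text{for all }(\mu_b)\in M_i\text{ and }b\in J.\tag{5}$$

Define $V_{i+1}$ by

$$V_{i+1}^\perp:=\sum_{b\in J}\sum_jR_{bj}E(\bar\mu_{b,i}).\tag{6}$$

By (5), $V_{i+1}$ depends only on $V_i$, and this dependence preserves inclusions. Therefore $V_0\supset V_1\supset\cdots$, and the chain is constant after its first repetition.

A strict step $V_{i+1}\ne V_i$ lowers the dimension. It also requires the rank sum at index $i$ to exceed that at index $i-1$, where $\bar\mu_{b,-1}:=0$. So there are at most $\min\{n,2|J|\}$ strict steps. If $\bigcap_{b\in J}D_b^\circ\ne\emptyset$, then (1) gives $M_0=\{0\}$, and there is no strict step. Under either hypothesis, $V_k=V_{k+1}$.

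**Step 2.** Let $J_\rho$ consist of those $b\in J$ for which $\bar\mu_{b,k}$ has rank $\rho$. Consider the compact set

$$\Delta:=\{G_b(1,u)\mid b\in I\cup J_0,\ u\in\mathbb B\}\cup\{G_be_0\mid b\in J_1\}.$$

We claim that $\operatorname{conv}\Delta$ meets $V_k^\perp$. Otherwise, separation gives $d\in V_k$ with $d^Tw<0$ for all $w\in\Delta$. By (1), $d\in D_b^\circ$ for $b\in I\cup J_0$.

Let $b\in J_1\cup J_2$ and write $\mu:=\bar\mu_{b,k}$. Since $d\in V_{k+1}$, we have $d\perp\mathcal R_bE(\mu)$. In particular, $d^TG_b(z\circ\mu)=0$ for all $z$, so $\mu\circ G_b^Td=0$. By Lemma 2(b), $G_b^Td=0$ if $b\in J_2$. If $b\in J_1$, then $-G_b^Td$ is a multiple of $\hat\mu$, and the multiple is positive because $d^TG_be_0<0$. In both cases $-G_b^Td\in\mathcal L$, and every $\nu\in\mathcal L$ with $d^TG_b\nu=0$ lies in $E(\mu)$. Thus $d\in D_b$ by (2). This contradicts (4) and proves the claim.

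Consequently there are $\mu_{b,k}\in\mathcal L$, $b\in B$, not all zero, with

$$\sum_{b\in B}G_b\mu_{b,k}\in V_k^\perp,$$

such that $\mu_{b,k}\in\mathbb R_+e_0$ for $b\in J_1$ and $\mu_{b,k}=0$ for $b\in J_2$. If they all vanished on $I$, the remaining ones would form an element of $M_k$ violating (5). So $\mu_{b,k}\ne0$ for some $b\in I$.

**Step 3.** We fill in the layers backwards. Suppose that $i\ge1$ and $\sum_bG_b\mu_{b,i}\in V_i^\perp$. By (6), this vector equals $\sum_{b\in J}\sum_jR_{bj}\nu_{b,i-1,j}$ for some $\nu_{b,i-1,j}\in E(\bar\mu_{b,i-1})$.

For $b\in J$, put $\mu_{b,i-1}:=c\bar\mu_{b,i-1}$ with a common factor $c>0$. By Lemma 2(d), the cone constraints hold when $c$ is large. For $b\in I$, set the variables with index $i-1$ to zero. Then $\sum_bG_b\mu_{b,i-1}\in V_{i-1}^\perp$, and we can continue. Since $V_0^\perp=\{0\}$, the result solves $(S_k)$. □

We can now state the main result.

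**Theorem 2** (Exact SOC conditions) *Let $f_\zeta(\cdot,u)$ and $g_l(\cdot,\omega)$ be quasiconvex polynomials for all $u,\omega\in\mathbb B$. Let $\bar x\in C$, and form $(S_k)$ at $(\bar x,F(\bar x))$.*

(i) *Let $k\ge\min\{n,2q\}$. Then $\bar x$ is a robust weak Pareto solution of* (U) *if and only if $(S_k)$ has a solution with $\alpha\in\mathbb R^m_+\setminus\{0\}$. Under the Slater condition, this holds already for $k=0$.*

(ii) *Let $k\ge\min\{n,2(m+q-1)\}$. Then $(S_k)$ has a solution with $\alpha_\zeta>0$ if and only if no $x\in C$ satisfies $F(x)\le F(\bar x)$ and $F_\zeta(x)<F_\zeta(\bar x)$.*

(iii) *For $k$ as in* (ii), *$\bar x$ is a robust Pareto solution of* (U) *if and only if $(S_k)$ has a solution with $\alpha\in\operatorname{int}\mathbb R^m_+$.*

*In all three statements, the SOC condition is sufficient for every $k\ge0$.*

*Proof* The set $B$ contains $1,\dots,m$, and the constraints outside $B$ hold strictly near $\bar x$. Let $\emptyset\ne I\subset\{1,\dots,m\}$ and $J:=B\setminus I$. Then (4) fails if and only if some $x\in C$ satisfies $F(x)\le F(\bar x)$ with strict inequality in all components from $I$. Indeed, such a point gives the direction $d=x-\bar x$. Conversely, a direction $d$ in the intersection gives $x=\bar x+sd$ for small $s>0$.

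If such a point exists, Lemma 4 shows that every solution of $(S_k)$ has $\alpha_\zeta=0$ for all $\zeta\in I$. If none exists, Lemma 5 provides a solution with $\alpha_\zeta>0$ for some $\zeta\in I$, under its hypothesis on $k$ or $J$.

For (i), take $I=\{1,\dots,m\}$, so that $|J|\le q$. If $\hat x$ is a Slater point, then $\hat x-\bar x\in\bigcap_{b\in J}D_b^\circ$. For (ii), take $I=\{\zeta\}$, so that $|J|\le m+q-1$. Statement (iii) follows from (ii), because a sum of solutions of $(S_k)$ is again a solution. □

Since the solutions form a convex cone, one program performs both tests.

**Corollary 1** *For $\bar x\in C$, the second order cone program*

$$\max\Big\{\sum_{\zeta=1}^m\beta_\zeta\ \Big|\ (S_n)\text{ holds at }(\bar x,F(\bar x)),\ \ \beta_\zeta\le\alpha_\zeta,\ \ \beta_\zeta\le1\Big\}$$

*attains its value. This value is the number of objectives that cannot be improved in $C$ without worsening another one. It is at least $1$ exactly for robust weak Pareto solutions, and equals $m$ exactly for robust Pareto solutions.*

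**Remark 1** The necessity statement of [18, Theorem 1] is recovered at depth zero. Let the data be convex, let the Slater condition hold, and let $\bar x$ be a robust weak Pareto solution.

If an objective falls under case (III), then $\bar x$ minimizes one of its active scenarios. The robust KKT condition of [18, (23)] then holds with that scenario alone. Otherwise no block falls under (III). Every $\varphi_b[\mu]$ with $\mu\in A_b$ then takes negative values, so by convexity its gradient at $0$ is nonzero. Hence $G_b\mu_{b,0}$ is a positive multiple of the gradient of an active scenario whenever $\mu_{b,0}\ne0$, and $(S_0)$ again yields the robust KKT condition.

For 1st-SDSOS-convex data, [18, Theorem 2] states that this KKT condition is equivalent to the SOC conditions of [18, Theorem 1].

**Example 1** (Failure of the Slater condition) In [18, Example 1], the point $\bar x=0\in\mathbb R$ is a robust Pareto solution at which the conditions of that paper fail. Both objectives fall under case (I), with $G_1=-2e_0^T$ and $G_2=-3e_0^T$. The only active constraint is $x^8+2x^2\le0$. It falls under (III) with $Z=\{0\}$, so $G_3=0$ and we may take $R_{31}=e_0^T$. The choice

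$$\mu_{3,0}=5e_0,\qquad\nu_{3,0,1}=-5e_0,\qquad\mu_{1,1}=\mu_{2,1}=e_0,$$

with all other variables zero, solves $(S_1)$ with $\alpha=(1,1)$.

**Example 2** (Nonconvex data) Let $n=2$, $r=1$, $\sigma\in\{1,-1\}$ and

$$f_1=-(2+u)x_2^3,\qquad f_2=(x_2^2-x_1)^3,\qquad g_1=x_1^4+\sigma(2+\omega)x_1^3.$$

All scenarios are quasiconvex. Their first and second derivatives vanish at $\bar x=0$, so the KKT condition holds for both signs. All three blocks fall under (II), and the left-hand side of layer $i$ is

$$(\sigma\mu_{3,i}^0-\mu_{2,i}^0,\ -\mu_{1,i}^0)^T.$$

For $\sigma=-1$, the variables vanish layer by layer, so $\bar x$ is not a robust weak Pareto solution.

For $\sigma=1$, the second block has $W=\{0\}$, so we may take $R_{21}=(0,1)^Te_0^T$. Put $\mu_{2,0}=\mu_{3,0}=e_0$, $\nu_{2,0,1}=-e_0$ and $\mu_{b,1}=e_0$ for $b=1,2,3$, with all other variables zero. This solves $(S_1)$, so $\bar x$ is a robust Pareto solution.

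The next theorem shows that the depths in Theorem 2 are attained. Its proof uses the chain of inequalities from [8, Example 3.1].

**Theorem 3** (Sharpness of the depth) *Let $n,m,q,r\ge1$. Among problems whose scenarios are separable convex quadratics, the following hold.*

(i) *If $q\ge2$, some problem has a robust Pareto solution at which $(S_k)$ has no solution with $\alpha\ne0$ for any $k<\min\{n,2q\}$.*

(ii) *If $m+q\ge3$, some problem has a robust Pareto solution at which $(S_k)$ has no solution with $\alpha>0$ for any $k<\min\{n,2(m+q-1)\}$.*

*Proof* Put $\pi:=q$ in (i) and $\pi:=m+q-1$ in (ii), and let $K:=\min\{n,2\pi\}$. In (i), let all objectives equal $-x_K$. In (ii), let $f_1:=-x_K$. Distribute the polynomials

$$\gamma_1:=x_1^2,\qquad\gamma_h:=x_h^2-x_{h-1},\quad h=2,\dots,K,$$

cyclically among the remaining $\pi\ge2$ functions. Each receives at most two, and $\gamma_1,\gamma_2$ go to different functions. A function receiving $\gamma_h$ and $\gamma_{h'}$ is defined as

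$$\tfrac12(1+u^1)\gamma_h+\tfrac12(1-u^1)\gamma_{h'},$$

whose worst case is $\max\{\gamma_h,\gamma_{h'}\}$. A function receiving one polynomial equals it, and a function receiving none is zero. The inequalities $\gamma_h\le0$ force $x_1=\dots=x_K=0$, so $\bar x=0$ is a robust Pareto solution.

Let $\delta_1,\dots,\delta_n$ be the standard basis of $\mathbb R^n$. An objective $-x_K$ has $G_b=-\delta_Ke_0^T$, and a zero function has $G_b=0$ and $\mathcal R_b=\{0\}$. The block containing $\gamma_1$ falls under (III) with $Z=\{x_1=0\}$. The remaining blocks fall under (I). For each block containing some $\gamma_h$, Theorem 1 gives

$$G_b=-\sum_h\delta_{h-1}v_h^T,\qquad\mathcal H_b\subset\operatorname{span}\{\delta_1e_j^T,\ \delta_{h-1}v_h^T,\ \delta_hv_h^T\},$$

where $h\ge2$ runs over the polynomials in the block, $0\le j\le r$, and $v_h\in\mathcal L\setminus\{0\}$.

Suppose that $i<K$ and that the right-hand side of layer $i$ is supported on the first $i$ coordinates, as it is for $i=0$. Every coordinate of the left-hand side is a sum of nonpositive terms. So the multipliers of the objectives $-x_K$ vanish in this layer. Also, $v_h^T\mu_{b,i}=0$ whenever block $b$ contains $\gamma_h$ with $h\ge i+2$.

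For these $h$, both vectors $\mu_{b,i}\pm\nu_{b,i,j}\in\mathcal L$ are orthogonal to $v_h$, and Lemma 2(a) gives $v_h\circ\nu_{b,i,j}=0$. Hence the right-hand side of layer $i+1$, if present, is supported on the first $i+1$ coordinates. By induction, every objective $-x_K$ has weight zero when $k<K$. □

## 4 Robust duality via second order cone conditions

Lemma 4 does not require $y\in C$. This leads to a dual problem with a variable base point, in the manner of Mond and Weir [15]. With $k:=\min\{n,2q\}$, consider

$$\max_{(y,t)}\{t\in\mathbb R^m\mid(S_k)\text{ at }(y,t)\text{ has a solution with }\alpha\ne0\}.\tag{D}$$

A feasible pair $(\bar y,\bar t)$ is a *weak Pareto solution* of (D) if no feasible pair has $t>\bar t$. For fixed $(y,t)$, the constraint is an SOC feasibility problem after the normalization $\sum_\zeta\alpha_\zeta=1$. We do not claim that (D) is convex in $(y,t)$.

**Theorem 4** *Under the standing assumption, the following statements hold.*

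(i) (Weak duality) *If $x\in C$ and $(y,t)$ is feasible for* (D), *then $F(x)-t\notin-\operatorname{int}\mathbb R^m_+$.*

(ii) (Strong duality) *If $\bar x$ is a robust weak Pareto solution of* (U), *then $(\bar x,F(\bar x))$ is a weak Pareto solution of* (D).

(iii) (Converse duality) *Let $C$ be nonempty and compact. If $(\bar y,\bar t)$ is a weak Pareto solution of* (D), *then* (U) *has a robust weak Pareto solution $\bar x$ with $F(\bar x)\le\bar t$.*

*Proof* (i) If $F(x)<t$, then $x-y$ lies in $D_b$ for all $b\in B$, and in $D_\zeta^\circ$ for all objectives $\zeta\in B$. Lemma 4 gives $\alpha=0$, a contradiction.

(ii) The pair is feasible by Theorem 2(i), and it is a weak Pareto solution by weak duality.

(iii) Let $\bar x$ minimize $\max_\zeta(F_\zeta(x)-\bar t_\zeta)$ over $C$, with minimum $\gamma$. Then $\bar x$ is a robust weak Pareto solution. Put $t:=\bar t+\gamma(1,\dots,1)$. At $(\bar x,t)$, let $I\ne\emptyset$ consist of the objectives in $B$, and let $J$ consist of the constraints in $B$.

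Condition (4) holds, since otherwise a small step from $\bar x$ would give $x\in C$ with $F(x)<t$. By Lemma 5, $(\bar x,t)$ is feasible for (D). Therefore $\gamma\le0$, and $F(\bar x)\le t\le\bar t$. □

## 5 Conclusions

For quasiconvex polynomial data with affine ellipsoidal uncertainty, robust weak Pareto optimality and robust Pareto optimality of a given point are each equivalent to the solvability of an SOC system of polynomial size. Neither a constraint qualification nor a sum-of-squares structure is required. The key step is the exact description of feasible directions in Theorem 1, which also yields the duality relations.

The system is constructed in exact arithmetic and may depend discontinuously on the point tested. The size bound does not imply that exact feasibility can be decided in polynomial time. Quasiconvexity is assumed, and verifying it is NP-hard already for quartics [1]. Finally, our conditions test a given point, so they do not extend the relaxation in [18, Theorem 5] that computes solutions. A natural next question is whether Theorem 1 has a counterpart for intersections of ellipsoids or for spectrahedral uncertainty sets.

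## References

1. Ahmadi, A.A., Olshevsky, A., Parrilo, P.A., Tsitsiklis, J.N.: NP-hardness of deciding convexity of quartic polynomials and related problems. *Math. Program.* **137**, 453–476 (2013)
2. Arrow, K.J., Enthoven, A.C.: Quasi-concave programming. *Econometrica* **29**, 779–800 (1961)
3. Aussel, D., Hadjisavvas, N.: Adjusted sublevel sets, normal operator, and quasi-convex programming. *SIAM J. Optim.* **16**, 358–367 (2005)
4. Bank, B., Mandel, R.: *Parametric Integer Optimization*. Akademie-Verlag, Berlin (1988)
5. Ben-Israel, A., Ben-Tal, A., Charnes, A.: Necessary and sufficient conditions for a Pareto optimum in convex programming. *Econometrica* **45**, 811–820 (1977)
6. Ben-Israel, A., Ben-Tal, A., Zlobec, S.: *Optimality in Nonlinear Programming: A Feasible Directions Approach*. Wiley, New York (1981)
7. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: *Robust Optimization*. Princeton University Press, Princeton (2009)
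8. Borwein, J.M., Li, G., Yao, L.: Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM J. Optim.* **24**, 498–527 (2014)
9. Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. *J. Math. Anal. Appl.* **83**, 495–530 (1981)
10. Chuong, T.D.: Linear matrix inequality conditions and duality for a class of robust multiobjective convex polynomial programs. *SIAM J. Optim.* **28**, 2466–2488 (2018)
11. Chuong, T.D., Jeyakumar, V., Li, G.: A new bounded degree hierarchy with SOCP relaxations for global polynomial optimization and conic convex semi-algebraic programs. *J. Global Optim.* **75**, 885–919 (2019)
12. Ehrgott, M., Ide, J., Schöbel, A.: Minmax robustness for multi-objective optimization problems. *Eur. J. Oper. Res.* **239**, 17–31 (2014)
13. Hu, H.: An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757 (2026)
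14. Jiang, Y., Hong, Z., Yang, C.: Optimality and exact moment-SDP formulations for robust two-stage convex polynomial multiobjective optimization. arXiv:2610.39383 (2026)
15. Mond, B., Weir, T.: Generalized concavity and duality. In: *Generalized Concavity in Optimization and Economics*, pp. 263–279. Academic Press, New York (1981)
16. Pataki, G.: Strong duality in conic linear programming: facial reduction and extended duals. In: *Computational and Analytical Mathematics*, pp. 613–634. Springer, New York (2013)
17. Ramana, M.V.: An exact duality theory for semidefinite programming and its complexity implications. *Math. Program.* **77**, 129–162 (1997)
18. Tinh, C.T., Chuong, T.D.: Robust second order cone conditions and duality for multiobjective problems under uncertainty data. *J. Global Optim.* (2024)
19. Yang, C., Jiao, L., Lee, J.H.: First-order SDSOS-convex semi-algebraic optimization and exact SOCP relaxations. arXiv:2509.07418 (2025)
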